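# Overtaking Counts in Conformal Classification: Sharp Limits of Label-Free Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled cost projection (PCP) clips every rank displacement to limit the labels that a new conformal score adds to a separately calibrated base. We determine how much of this restriction is needed for fixed scores and i.i.d. data. For each input, take the largest count of candidates that overtake one of its labels. Under every label distribution, expected additions are at most the mean of this count over the worst $\varepsilon\approx\sqrt{2\pi\alpha(1-\alpha)/n}$ fraction of inputs. With enough labels, the underlying inequality is attained for every finitely supported count distribution. A converse holds for every score pair whose smallest base score and largest target score are shared by all inputs. It loses a logarithmic factor that no criterion based on the count distribution can avoid. For growth in mean size, capped near $(1-\alpha)K$, we determine the worst case within a factor $e$ under the top-score-zero convention. Finally, fix each input's first and last labels, and suppose the base and target are otherwise atomless and the target is correctly ordered. A continuous bubble sort then minimizes expected size among all scores that meet the budget for every label distribution and calibration size. It can save $K-3$ labels at budget one.

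## 1 Introduction

Replacing a conformal score preserves marginal coverage but can greatly enlarge the prediction sets. Anonymous (2027) exhibits this effect for energy weights and proposes PCP as a safeguard. PCP expresses scores in label counts and moves each candidate by at most $B/4$. The adjustment reads no labels, and it adds at most $B$ labels in expectation under every label distribution. When all candidate scores are distinct, it also saves at most $B$ labels. Which score changes admit such a label-free guarantee, and how efficient can they be?

**Overtaking measures the cost.** One candidate overtakes another if it is behind under the base and level or ahead under the new score. Promoting one label per input from the bottom of the order to the top is a large displacement. Yet each candidate is overtaken by at most one label per input. We bound additions by these overtaking counts.

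**Calibration averages over rare inputs.** The coverage of a conformal threshold fluctuates on the scale $n^{-1/2}$. Changes confined to a much smaller share of inputs have a proportionally small expected effect. A share of order $n^{-1/2}$ can control both thresholds with constant probability. The relevant statistic is therefore a tail average. At $n=2000$ and 95% coverage, it averages over about 1.2% of the inputs.

**Contributions.** The following results concern fixed scores and i.i.d. calibration.

- We prove a sharp bound on additions for arbitrary score pairs, including tied scores (Theorems 1 and 5).
- Under conventions on the extreme scores, we prove converses for each individual pair. They match within a logarithm for additions and within a factor $e$ for capped size growth (Theorems 2 and 3).
- For a correctly ordered target, we bound the size of every protected score from below and construct an optimal one. This uses fixed first and last labels and otherwise atomless base and target scores (Theorem 4).

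## 2 Related Work

**Protected adaptation.** The added-label budget, the count coordinates and the top-score-zero convention are taken from Anonymous (2027). Its Theorem 3 is the closest result we know. It gives a sufficient condition, uniform and two-sided, under exchangeability. Noorani et al. (2025) refine a given set with one threshold inside it and another outside it, subject to coverage constraints. Shihab & Afrin (2026) bound the coverage difference of two frozen rules by choosing an extreme label on each input. Our lower bounds also choose extreme labels, but must steer two recalibrated thresholds.

**Size and stability.** Dhillon et al. (2024) express expected size through the distribution of true-label scores, and Appendix B uses their binomial identity. Clarkson et al. (2024) and Aolaritei et al. (2025) study thresholds under contamination and distribution shift. Papamichalis et al. (2026) compare calibrations on independent samples. We compare two scores on one sample, uniformly over label distributions.

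**Rearrangement and sorting.** Overtaking counts are the inversion table of a permutation, whose connection with bubble sort is classical (Knuth, 1998). The tail average is conditional value-at-risk (Rockafellar & Uryasev, 2000). The upper bound for size growth can also be derived from the rearrangement inequality of Lorentz & Shimogaki (1968). Additions depend jointly on both thresholds, so we prove a bivariate inequality for them. Our optimality proof includes a Neyman–Pearson step, as in Sadinle et al. (2019).

## 3 Method

### 3.1 Problem setup

Fix the law $P_X$ of an input, including any score randomization. A *candidate* is a pair $z=(x,y)$ with $y\in[K]$. Let $\mu$ be $P_X$ times counting measure, so that $\mu$ measures labels per input. A *label law* is any conditional distribution of $Y$ given $X$.

The base $S_0$ and target $S_1$ are fixed measurable scores with values in $[-\infty,\infty]$. The calibration pairs $Z_1,\dots,Z_n$ and the query are i.i.d. Assume $n\ge2$, $0<\alpha<1$ and $k=\lceil(n+1)(1-\alpha)\rceil\le n$. Let $q_j$ be the $k$th smallest of the $S_j(Z_i)$, and put $C_j(x)=\{y:S_j(x,y)\le q_j\}$. For another score $T$, define $C_T$ likewise. All these sets have marginal coverage at least $1-\alpha$ (Vovk et al., 2005).

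Write

$$H_j(t)=\mu\{S_j\le t\},\qquad a(u,v)=\mu\{S_0>u,\ S_1\le v\}.$$

Given the calibration sample, the mean size of $C_j$ is $H_j(q_j)$. The mean number of additions and its worst-case expectation are

$$A=a(q_0,q_1),\qquad W(S_0,S_1)=\sup_{\text{label laws}}\mathbb EA=\sup_{\text{label laws}}\mathbb E|C_1\setminus C_0|.$$

Protection at budget $B$ means $W\le B$. The *overtaking counts* are

$$o(z)=a(S_0(z),S_1(z)),\qquad O(x)=\max_y o(x,y). \tag{1}$$

They depend only on the scores and $P_X$.

Let $\beta$ be the $\mathrm{Beta}(k,n+1-k)$ density, with distribution function $g(p)=\Pr\{\mathrm{Bin}(n,p)\ge k\}$ and mode $m=(k-1)/(n-1)$. Put

$$L=\beta(m),\qquad \varepsilon=1/L,\qquad \omega(p)=\max_{0\le\lambda\le1-p}\{g(\lambda+p)-g(\lambda)\}.$$

For fixed $\alpha$, Stirling's formula gives $\varepsilon\sim\sqrt{2\pi\alpha(1-\alpha)/n}$. For a random variable $R\ge0$, define

$$\Lambda(R)=\int_0^\infty\omega(\Pr\{R>s\})\,ds,\qquad \mathrm{CVaR}_\varepsilon(R)=\int_0^\infty\min\{1,\Pr(R>s)/\varepsilon\}\,ds.$$

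The second quantity is the mean of $R$ over its upper $\varepsilon$-tail. Lemma 6 gives $\mathrm{CVaR}_\varepsilon/e\le\Lambda\le\mathrm{CVaR}_\varepsilon$.

### 3.2 Protection without a displacement bound

**Theorem 1 (Overtaking bound).** *For all scores, all label laws and all $r\ge0$,*

$$\mathbb E(A-r)_+\le\int_r^\infty\omega(\Pr\{o(X,Y)>s\})\,ds\le\int_r^\infty\omega(\Pr\{O(X)>s\})\,ds. \tag{2}$$

*In particular, $W\le\Lambda(O)\le\mathrm{CVaR}_\varepsilon(O)$. If $O\le B$ almost surely, then $A\le B$ almost surely.*

For PCP computed with population counts, an overtaker comes from at most $B/2$ count units behind. Thus $O\le B/2$, and the bound $B/2$ holds for almost every calibration sample. Theorem 1 also allows promotions of any length, as well as heavy overtaking on rare inputs.

**Why both thresholds can be controlled.** The two thresholds usually come from different calibration rows, so $A$ need not be the overtaking count of any observed label. For each target level, we bound the base threshold using only the rows above that level. A change of variables then spreads the contributing labels over quantile levels with density at most one. Labels of total probability $p$ consequently receive Beta weight at most $\omega(p)$. Appendix A gives the proof.

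### 3.3 Why overtaking must be controlled

A converse needs some freedom to place the true labels. Call a pair *anchored* if neither $\min_yS_0(x,y)$ nor $\max_yS_1(x,y)$ depends on $x$. The first condition holds under the top-score-zero convention. The second is its counterpart for the last label.

**Theorem 2 (Converse for every anchored pair).** *For an anchored pair and any $s\ge0$, some label law satisfies*

$$\Pr(A>s)\ge\omega(\Pr\{O>s\}). \tag{3}$$

*With $w=\sup_{s>0}s\,\omega(\Pr\{O>s\})$, it follows that*

$$w\le W\le\Lambda(O)\le w\{1+\log(K/w)\}, \tag{4}$$

*where the last expression is zero if $w=0$.*

For net growth, the logarithm disappears, and a cap on size can replace the upper anchor. Put $\gamma=\min\{1,1-m+\varepsilon\}$, which equals $\alpha+O(n^{-1/2})$ for fixed $\alpha$. Call $\kappa\in(1,K]$ *reachable* if

$$\Pr\{\max_yH_1(S_1(X,y))\ge\kappa\}\ge\gamma.$$

Every $\kappa\in(1,(1-\gamma)K]$ is reachable, because $\mu\{H_1(S_1)\ge\kappa\}\ge K-\kappa$. For anchored pairs, $\kappa=K$ is reachable. Define the largest demotion and the size growth by

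$$h_j=H_j(S_j)\wedge\kappa,\qquad D(x)=\max_y\,(h_1-h_0)(x,y),\qquad \Gamma=H_1(q_1)\wedge\kappa-H_0(q_0)\wedge\kappa.$$

**Theorem 3 (Worst-case growth within a factor $e$).** *Suppose that, under each score, every input has exactly one label at that score's global minimum. For every reachable $\kappa$,*

$$\frac1e\,\mathrm{CVaR}_\varepsilon(D)\le\sup_{\text{label laws}}\mathbb E\Gamma\le\sup_{\text{label laws}}\mathbb E\Gamma_+\le\mathrm{CVaR}_\varepsilon(D). \tag{5}$$

The factor is independent of $n$, $\alpha$, $K$ and the scores. Appendix B proves both converses.

### 3.4 The best protected score

Let $K\ge3$, and fix distinct first and last labels for each input. Call the other candidates *interior*, and let $\mu^\circ$ be the restriction of $\mu$ to them. A score is *pinned* if it is $-\infty$ on first labels, $+\infty$ on last labels and finite elsewhere.

Suppose $S_0$ and $S_1$ are pinned and have atomless distributions under $\mu^\circ$. For interior $z$, put $u(z)=\mu^\circ\{S_0\le S_0(z)\}$ and $v(z)=\mu^\circ\{S_1\le S_1(z)\}$. For $B\ge0$ and $0\le\sigma\le K-2$, define

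$$E^B_\sigma=\{z:u(z)\le\sigma-B\}\ \cup\ \big\{z:\mu^\circ\{u>\sigma-B,\ v\le v(z)\}\le\sigma\wedge B\big\}. \tag{6}$$

This set takes mass $(\sigma-B)_+$ from the front of the base order and fills up to mass $\sigma$ in target order. The *sorted score* $S^B$ is the pinned score with $S^B(z)=\inf\{\sigma:z\in E^B_\sigma\}$ on the interior. It is a continuous version of a fixed number of bubble-sort passes.

The target is *correctly ordered* for a label law if $S_1(z)<S_1(z')$ implies $p(z)\ge p(z')$ on the interior, where $p(x,y)=\Pr(Y=y\mid X=x)$.

**Theorem 4 (Optimal label-free adaptation).** *Let $S_0,S_1$ be pinned and atomless on the interior.*

1. *Under every label law, replacing $S_0$ by $S^B$ gives $A\le B$ almost surely.*
2. *Let $T$ be pinned with $W(S_0,T)\le B$. If the target is correctly ordered, then for every $B'>B$,*
$$\mathbb E|C_T|\ge\mathbb E|C_{S^{B'}}|-\frac{K}{\sqrt{n(1-B/B')}}. \tag{7}$$
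3. *Let $T$ be pinned with $W(S_0,T)\le B$ for infinitely many $n$ at some fixed $\alpha$. If the target is correctly ordered, then $\mathbb E|C_T|\ge\mathbb E|C_{S^B}|$ at every calibration size and level.*

The competitor $T$ may use any feature of the input. It may even be designed for the actual label law, provided it remains protected under the others. Appendix C gives the proof.

## 4 Constructions

### 4.1 Sharpness of the bounds

**Theorem 5 (Both ends of the comparison occur).**

1. *Fix $n$, $k$ and a finitely supported law on $[0,\infty)$. For all sufficiently large $K$, there are an anchored pair whose $O$ has this law and a label law giving equality throughout (2) for every $r$.*
2. *Fix $\alpha$. For all sufficiently large $n$, there are two anchored pairs with the same $K=\Theta(n)$ and the same law of $O$, one with $W\le6$ and the other with $W\ge c\log K$. Here $c>0$ is an absolute constant.*

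By the first part, $\Lambda(O)$ is the best bound that uses only the law of $O$. By the second, that law cannot determine $W$ within a factor $o(\log K)$. Appendix D contains both constructions.

For $1\le p<\infty$, Hölder's inequality gives $W\le\varepsilon^{-1/p}\|O\|_p$. Taking $O\sim\mathrm{Bernoulli}(\varepsilon)$ in the first part attains this within a factor $e$. Replacing a uniform constraint by a $p$th-moment constraint therefore costs a worst-case factor of exact order $n^{1/(2p)}$ at fixed $\alpha$.

### 4.2 Savings at a one-label budget

Let $X$ be uniform on $(0,1)$, with pinned first and last labels. Give interior label $j\in[K-2]$ the scores $S_0=j+X$ and $S_1=-j+X$. Let label $K-2$ always be true. Its base rank is $u=K-3+X$, and its sorted score at $B=1$ is $X$. Hence

$$\mathbb E|C_0|=K-2+\frac{k}{n+1},\qquad \mathbb E|C_{S^B}|=1+\frac{k}{n+1}.$$

The sorted score saves $K-3$ labels and remains protected under every other label law. A rule that moves each interior count by at most $1/4$ retains every label more than $1/2$ below the base threshold. It saves at most half a label here.

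## 5 Conclusion

For fixed scores and i.i.d. data, label-free protection is governed by overtaking on a share of inputs of order $n^{-1/2}$. The resulting upper bound is sharp, and it has a converse for every anchored pair. Under the assumptions of Theorem 4, the sorted score attains the smallest expected size compatible with protection at all calibration sizes. In that setting, further savings require leaving the class of fixed pinned scores or weakening the guarantee.

## A Proof of the overtaking bound

### A.1 Two standard properties of the Beta density

**Lemma 6.** *(i) The maxima defining $\omega$ are attained on nested intervals, and $\int\beta\varphi\le\omega(\int\varphi)$ for every measurable $\varphi:[0,1]\to[0,1]$. (ii) There is an interval of length $\varepsilon$ containing $m$ on which $\beta\ge L/e$. Consequently,*

$$\min\{1,Lp\}/e\le\omega(p)\le\min\{1,Lp\}.$$

*Proof.* The density is a nonconstant log-concave polynomial on $[0,1]$. Its superlevel sets are nested intervals of every length. The indicator of such a set maximizes $\int\beta\varphi$ at given $\int\varphi$, which proves (i).

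Let $d(\theta)$ be the length of $\{\beta\ge Le^{-\theta}\}$. Log-concavity makes $d$ concave. The layer-cake formula and Jensen's inequality give

$$1=L\int_0^\infty d(\theta)e^{-\theta}\,d\theta\le L\,d(1).$$

This proves (ii) and the lower bound on $\omega$. The upper bound follows from $\beta\le L$. ∎

### A.2 An inequality for two dependent order statistics

**Lemma 7.** *Let $f(u,t)\ge0$ be bounded, measurable and nonincreasing in $u$, and put $F(u,v)=\int_0^vf(u,t)\,dt$. Let $(U_i,V_i)_{i\le n}$ be i.i.d. copies of an arbitrary pair $(U,V)$ with $0\le V<\infty$. Sorting the two coordinates separately,*

$$\mathbb EF(U_{(k)},V_{(k)})\le\Lambda(F(U,V)).$$

*Proof.* On an enlarged probability space, $U$ is a nondecreasing function of a uniform variable. Composing $f$ with that function, we may assume that $U$ is uniform on $(0,1)$.

*Step 1: one target level.* Put $\ell=n+1-k$. We have $V_{(k)}>t$ exactly when at least $\ell$ rows have $V_i>t$. On this event, let $M_t$ be the $\ell$th largest $U_i$ among those rows. Since $U_{(k)}$ is the $\ell$th largest among all rows, $M_t\le U_{(k)}$. Thus

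$$F(U_{(k)},V_{(k)})\le\int_0^\infty\mathbf 1\{V_{(k)}>t\}f(M_t,t)\,dt.$$

Let $\pi(u,t)=\Pr(U>u,V>t)$. Row $i$ supplies $M_t$ exactly when $V_i>t$ and precisely $\ell-1$ other rows satisfy $U_j>U_i$ and $V_j>t$. Also,

$$n\binom{n-1}{\ell-1}\pi^{\ell-1}(1-\pi)^{n-\ell}=\beta(1-\pi).$$

Summing over $i$ and applying Tonelli's theorem gives

$$\mathbb EF(U_{(k)},V_{(k)})\le\mathbb E\int_0^Vf(U,t)\,\beta(1-\pi(U,t))\,dt. \tag{8}$$

*Step 2: change of variables.* For $s\ge0$, define

$$\tau_s(u)=\inf\{t\ge0:F(u,t)>s\},\qquad \psi_s(u)=1-\pi(u,\tau_s(u)),$$

with $\inf\varnothing=\infty$ and $\pi(u,\infty)=0$. Since $F(u,\cdot)$ is continuous and nondecreasing, $F(u,v)>s$ is equivalent to $v>\tau_s(u)$. The map $s\mapsto\tau_s(u)$ therefore sends Lebesgue measure on $[0,F(u,v))$ to $f(u,t)\,dt$ on $[0,v)$. The right side of (8) equals

$$\int_0^\infty\!\!\int\beta(\psi_s(u))\,\nu_s(du)\,ds,\qquad \nu_s(I):=\Pr\{U\in I,\ V>\tau_s(U)\}. \tag{9}$$

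The measure $\nu_s$ is atomless and has total mass $\Pr\{F(U,V)>s\}$.

*Step 3: a density bound.* The function $\tau_s$ is nondecreasing, because $F$ is nonincreasing in $u$. For $u<u'$, the events

$$\{U>u',\ V>\tau_s(u')\}\quad\text{and}\quad\{u<U\le u',\ V>\tau_s(U)\}$$

are therefore disjoint subsets of $\{U>u,\ V>\tau_s(u)\}$. Hence

$$\psi_s(u')-\psi_s(u)\ge\nu_s((u,u']). \tag{10}$$

In particular, $\psi_s$ is nondecreasing, so the preimage of an interval $I$ is an interval. By (10) and atomlessness, this preimage has $\nu_s$-mass at most $|I|$. The image of $\nu_s$ under $\psi_s$ thus has density at most one. Lemma 6(i) bounds the inner integral in (9) by $\omega(\Pr\{F(U,V)>s\})$. ∎

### A.3 Proof of Theorem 1

Let $\phi(u\mid v)$ be a regular conditional probability of $\{S_0>u\}$ given $S_1=v$ under $\mu/K$. For $0<t\le K$, put

$$Q(t)=\inf\{v:H_1(v)\ge t\},\qquad f(u,t)=\phi(u\mid Q(t)),$$

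and set $f=0$ for other $t$. Then $f$ is nonincreasing in $u$. The map $Q$ sends Lebesgue measure on $(0,K]$ to the $\mu$-distribution of $S_1$, and $Q(t)\le v$ exactly when $t\le H_1(v)$. Therefore $F(u,H_1(v))=a(u,v)$ for all $u,v$, including at ties.

Take $U_i=S_0(Z_i)$ and $V_i=H_1(S_1(Z_i))$. Then $F(U_i,V_i)=o(Z_i)$ and $F(U_{(k)},V_{(k)})=A$. The function $f_r=f\,\mathbf 1\{F>r\}$ is also nonincreasing in $u$, and

$$\int_0^vf_r(u,t)\,dt=(F(u,v)-r)_+.$$

Lemma 7 applied to $f_r$ proves the first inequality in (2). The second follows from $o(X,Y)\le O(X)$. Taking $r=0$ and $r=B$ gives the remaining claims. ∎

## B Proofs of the converses

### B.1 Proof of Theorem 2

Let $G=\{x:O(x)>s\}$ and $p=P_X(G)$. Choose $\lambda\in[0,1-p]$ with $g(\lambda+p)-g(\lambda)=\omega(p)$. On $G$, let the true label maximize $o(x,y)$. Randomly divide the remaining probability into a *low* part of mass $\lambda$ and a *high* part. Low rows receive a label minimizing $S_0$, and high rows receive a label maximizing $S_1$.

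Let $N_-$ and $N_G$ count the low rows and the rows in $G$. The event $N_-<k\le N_-+N_G$ has probability $g(\lambda+p)-g(\lambda)=\omega(p)$. On this event, put $j=k-N_-$. Let $u_*$ and $v_*$ be the $j$th smallest base and target true scores among the rows in $G$.

Low rows attain the global base minimum, so $q_0\le u_*$. High rows attain the global target maximum, so at most $N_-+j-1=k-1$ true target scores lie below $v_*$. Hence $q_1\ge v_*$.

Among the rows in $G$, at least $j$ have target score at most $v_*$, and at most $j-1$ have base score below $u_*$. Some row $i$ in $G$ therefore has $S_0(Z_i)\ge u_*$ and $S_1(Z_i)\le v_*$. By monotonicity,

$$A=a(q_0,q_1)\ge a(u_*,v_*)\ge o(Z_i)>s.$$

This proves (3), and $w\le W$ follows. Since $O\le K$,

$$\Lambda(O)\le\int_0^K\min\{1,w/s\}\,ds=w\{1+\log(K/w)\}.\qquad∎$$

### B.2 Proof of Theorem 3

Put $U=h_0(X,Y)$ and $V=h_1(X,Y)$. Both lie in $[1,\kappa]$, and $\Gamma=V_{(k)}-U_{(k)}$. The label minimizing the base has $h_0=1$, so $D\ge0$. Lemma 7 with $f(u,t)=\mathbf 1\{t>u\}$ gives

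$$\mathbb E\Gamma_+\le\Lambda((V-U)_+)\le\mathrm{CVaR}_\varepsilon(D).$$

For the lower bound, let $[\lambda,\lambda+\varepsilon]$ be the interval in Lemma 6(ii). It contains $m$, so $1-\lambda\le\gamma$. Randomizing within the label law where needed, form three disjoint events.

- The event $G$ has probability $\varepsilon$ and carries the upper $\varepsilon$-tail of $D$. On it, choose a label with $V-U=D(X)$.
- The high event has probability $1-\lambda-\varepsilon$. On it, choose a label with $V=\kappa$. Reachability leaves probability at least $\gamma-\varepsilon$ outside $G$ where this is possible.
- The remaining event has probability $\lambda$. On it, choose the label with $U=1$.

For $1\le t<\kappa$,

$$\Pr(U\le t)\ge\lambda+\Pr(G,\,U\le t),\qquad \Pr(V\le t)\le\lambda+\Pr(G,\,V\le t).$$

Both right sides lie in $[\lambda,\lambda+\varepsilon]$, where $g'\ge L/e$. Since $U\le V$ on $G$,

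$$\mathbb E\Gamma=\int_1^\kappa\big[g(\Pr\{U\le t\})-g(\Pr\{V\le t\})\big]dt\ge\frac Le\int_1^\kappa\Pr(G,\ U\le t<V)\,dt.$$

The last expression equals $(L/e)\,\mathbb E[D\mathbf 1_G]=\mathrm{CVaR}_\varepsilon(D)/e$. ∎

## C Proof of Theorem 4

**The sorted score is protected.** Under $\mu^\circ$, both $u$ and $v$ are distributed as Lebesgue measure on $[0,K-2]$. The sets $E^B_\sigma$ increase with $\sigma$, and $E^B_{K-2}$ is the whole interior. The first set in (6) has mass $(\sigma-B)_+$, and the second contributes mass $\sigma\wedge B$ outside it. Thus $\mu^\circ(E^B_\sigma)=\sigma$, and the interior part of $\{S^B\le\sigma\}$ equals $E^B_\sigma$ up to a null set.

For interior $z$, take $\sigma=\min\{u(z)+B,K-2\}$. Then $S^B(z)\le\sigma$ and $u(z)\ge\sigma-B$. The overtakers of $z$ have mass at most

$$\mu^\circ(E^B_\sigma\cap\{u>\sigma-B\})\le B.$$

First and last labels have no overtakers. Theorem 1 proves part 1.

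**Comparison with an arbitrary score.** Let $T$ be pinned, and let $O_T$ be the count (1) for $(S_0,T)$. Fix $b\ge0$. Call an input *exceptional* if $O_T>b$, and let $\delta$ be the probability of these inputs. We show that, for a correctly ordered target,

$$\mathbb E|C_T|\ge\mathbb E|C_{S^b}|-K\delta. \tag{11}$$

Write $V_T(z)=\mu\{T\le T(z)\}$, and define $V_b$ likewise from $S^b$. Both equal $1$ on first labels and $K$ on last labels. Fix $1\le s<K$, and let $C$ be the interior part of $\{V_T\le s\}$. Then $\mu^\circ(C)\le s-1$.

Let $u_*$ be the infimum of $u(z)$ over interior $z\notin C$ with nonexceptional input, taking $u_*=K-2$ if there are none. Every member of $C\cap\{u>u(z)\}$ overtakes such a $z$. Passing to the infimum gives $\mu^\circ(C\cap\{u>u_*\})\le b$.

Put $C'=C\cup\{u<u_*\}$ and $\sigma=\mu^\circ(C')$. All candidates in $C'\setminus C$ have exceptional inputs. Therefore

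$$\sigma\le s-1+K\delta,\qquad \sigma\le u_*+b.$$

Up to null sets, both $C'$ and $E^b_\sigma$ contain $\{u\le\sigma-b\}$, and both have mass $\sigma$. Outside that common part, $E^b_\sigma$ takes the smallest target scores. Since $(X,Y)$ has density $p$ with respect to $\mu$, correct ordering gives

$$\Pr\{(X,Y)\in C\}\le\Pr\{(X,Y)\in C'\}\le\Pr\{(X,Y)\in E^b_\sigma\}.$$

On $E^b_\sigma$ we have $V_b\le1+\sigma$. Adding the first labels yields

$$\Pr\{V_T(X,Y)\le s\}\le\Pr\{V_b(X,Y)\le s+K\delta\}.$$

This is trivial for $s<1$ and for $s\ge K$, so it holds for every $s$. Each conditional mean size is the $k$th order statistic of the corresponding $V(Z_i)$. Stochastic domination passes to order statistics, which proves (11).

**Applying the converse.** The pair $(S_0,T)$ is anchored. For $b>B$, Theorem 2 and $W\le B$ give $\omega(\delta)\le B/b$. The Beta variance is at most $1/(4n)$, so Chebyshev's inequality gives $\omega(\delta)\ge1-1/(n\delta^2)$ when $\delta>0$. Hence

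$$\delta\le\{n(1-B/b)\}^{-1/2}.$$

With $b=B'$, this proves part 2. In part 3, the bound holds for infinitely many $n$, while $\delta$ does not depend on $n$. Thus $\delta=0$ for every $b>B$, and $O_T\le B$ almost surely. Apply (11) with $b=B$. ∎

## D Proof of Theorem 5

We specify each label by its score pair $(S_0,S_1)$.

**Equality.** Let the prescribed law have values $s_1,\dots,s_M$. Using the nested intervals of Lemma 6(i), choose a step function $h$ on $[0,1)$ that has this law and whose superlevel sets attain $\omega$. It takes each value on at most two steps. Write $h=c_i$ on $[t_{i-1},t_i)$.

Let $X=(\xi,\zeta)$ be uniform on $[0,1)^2$. Give each input one label at $(-1,-1)$ and its true label at $(\xi,\xi)$. For each $i$, give it $\lfloor c_i+\zeta\rfloor$ labels at $(t_i,t_{i-1})$. These labels have $\mu$-mass $c_i$. Put all remaining labels at $(2,2)$. The pair is anchored whenever $K\ge3+2\sum_j\lceil s_j\rceil$.

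A true label with $\xi\in[t_{i-1},t_i)$ is overtaken exactly by the labels at $(t_i,t_{i-1})$. No other label is overtaken. Hence $o(X,Y)=O(X)=h(\xi)$ and $A=h(\xi_{(k)})$. Since $\xi_{(k)}$ has density $\beta$,

$$\Pr(A>s)=\omega(\Pr\{O>s\})\quad\text{for all }s\ge0.$$

Integration proves part 1.

**The logarithmic gap.** Put $M=\lfloor n^{1/4}\rfloor$, $J=\lceil L\rceil$ and $K=JM(M+1)+3=\Theta(n)$. For $1\le j\le M$, an input has type $j$ with probability $1/\{Jj(j+1)\}$. It then has $Jj(j+1)$ labels at $(-j,j)$. The remaining inputs have no labels of this form. Every input has one label at $(-M-1,-M-1)$ and all its unassigned labels at $(M+1,M+1)$.

This pair is anchored. Each point $(-j,j)$ has $\mu$-mass one, so $O=j-1$ on type $j$ and $O=0$ on the remaining inputs. Lemma 6 and $L\le J\le2L$ give

$$\Lambda(O)=\sum_{j=2}^M\omega\!\left(\frac1J\Big(\frac1j-\frac1{M+1}\Big)\right)\ge\frac{\log M-2}{2e}.$$

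Since $K\ge3+M(M-1)$, the equality construction provides a second pair with the same $K$ and the same law of $O$. It has $W=\Lambda(O)\ge c\log K$ for large $n$.

It remains to bound $W$ for the first pair. Fix a label law. Let $\rho_j$ be the probability that the true label lies at $(-j,j)$, and put $\rho=\sum_j\rho_j$. Let $N_-$ count the calibration labels at $(-M-1,-M-1)$. Let $N_{<j}$ and $N_{>j}$ count those at $(-i,i)$ with $i<j$ and $i>j$, respectively. Then $A=\sum_j\mathbf 1_{\mathcal E_j}$, where

$$\mathcal E_j=\{q_0<-j,\ q_1\ge j\}=\{N_-+N_{<j}<k\le N_-+N_{>j}\}.$$

This event requires $N_-<k\le N_-+N_{>j}$, so $\Pr(\mathcal E_j)\le\omega(\rho)\le L\rho$. If $L\rho\le1/M$, then $\mathbb EA\le1$.

Otherwise, the indices $j<5/(L\rho)$ contribute at most $5$ in total. For every other index, $\sum_{i\ge j}\rho_i\le1/(Lj)\le\rho/5$, and so $\sum_{i<j}\rho_i\ge4\rho/5$. Since $\mathcal E_j$ requires $N_{>j}>N_{<j}$,

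$$\Pr(\mathcal E_j)\le\mathbb E\,2^{N_{>j}-N_{<j}}\le\Big(1+\frac\rho5-\frac{2\rho}5\Big)^n\le e^{-n/(5LM)}.$$

Because $n/(LM)=\Theta(n^{1/4})$, these indices contribute $o(1)$ uniformly over label laws. Thus $W\le6$ for large $n$. ∎

## E Finite pools and scope

Overtaking also replaces displacement in the exchangeable setting of Anonymous (2027). The proof reuses that paper's observation that a leave-one-out threshold takes at most two values.

**Proposition 8.** *Let $N=n+1$ rows be exchangeable. Compute keys $T$ from the unlabeled pool, equivariantly under row permutations. If no pooled candidate is overtaken by more than $c$ pooled candidates, then $C_T$ has coverage at least $1-\alpha$ and $\mathbb E|C_T\setminus C_0|\le2c/N$.*

*Proof.* The true keys are exchangeable, which gives coverage. Let $q_{-i}$ and $Q_{-i}$ be the base and key thresholds with row $i$ held out. At least $k$ of the other true labels have $S_0\le q_{-i}$, and at most $k-1$ have $T<Q_{-i}$. One of them therefore has both $S_0\le q_{-i}$ and $T\ge Q_{-i}$.

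Every candidate in $\{S_0>q_{-i},\ T\le Q_{-i}\}$ overtakes that label, so this set has at most $c$ members. Such sets with the same $q_{-i}$ are nested, and $q_{-i}$ takes at most two values. The additions over all held-out rows thus total at most $2c$. Averaging over rows proves the bound. ∎

For PCP, $c=\max\{0,\lceil NB/2\rceil-1\}$ recovers the original bound. With distinct pooled scores, one may instead start from the base order and run $\lfloor NB/2\rfloor$ back-to-front passes of bubble sort on the target. Each candidate is overtaken at most once per pass, so the same budget $B$ holds without knowledge of $P_X$.

**What the results cover.** Theorems 1–5 concern fixed scores and i.i.d. data. They apply conditionally to scores fitted on independent data. The lower bounds do not cover rules that depend on the final pool, or rules protected only on average over a random choice of score. We do not claim optimality for the pooled bubble sort. The worst-case label laws are unrestricted, so assumptions on model accuracy may permit smaller bounds.
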